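\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Largest restricted ancestor sets for snowball sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many ancestors of a motif can be used for Horvitz--Thompson estimation under $T$-wave snowball sampling, if each of them must identify the same set without additional waves. In locally tree-like random graphs, the existing restricted sets retain about the square root of the number of ancestors. When the forward degrees have a power-law tail of index $\gamma>1$, we show that the best possible power is $\gamma/(2\gamma-1)$. It is attained, within a constant factor, by a rule that needs no knowledge of the degree distribution and is design-unbiased in every graph. The power $1/2$ cannot be improved for light tails.
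\end{abstract}

\section{Introduction}

An \emph{ancestor} of a motif under \emph{$T$-wave snowball sampling ($T$SBS)} is a node from which the motif is observed within $T$ waves. Design-based estimation rests on the probability that the initial sample contains an ancestor. The difficulty is that a snowball which reaches the motif from one side need not reveal the ancestors on the other side.

Birnbaum and Sirken (1965) collect the missing knowledge in the survey, whereas Thompson (1990) disregards certain ways of observing a unit. Zhang and Patone (2017) derive the inclusion probabilities of motifs under $T$SBS. Oguz-Alper and Zhang (2020), henceforth OZ, distinguish three strategies. Strategy-I finds all the ancestors by additional waves. Strategy-II uses a \emph{restricted} set of ancestors, which can be identified from any one of its members. Strategy-III uses the ancestors that happen to be verified in the sample. OZ construct restricted sets that extend about $T/2$ steps from the motif, and suggest that improvements may be possible. Related work concerns other estimators for given ancestor sets (Patone and Zhang, 2020; Garc\'ia-Segador and Zhang, 2024), or likelihood inference under a graph model (Sapargali et al., 2026). We are not aware of any limit having been established for restricted sets in general.

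How large, then, can a restricted set be? Since its members must observe one another, a radius of $T/2$ seems to be all that one can hope for. However, the set need not be centred at the motif. One can move its centre to a node of high degree, provided every member can reconstruct the search that led there. We find the best search of this kind, and prove that no other rule does better by more than a constant factor in random graphs with power-law degrees and finite branching mean.

Let $G=(U,A)$ be an undirected simple graph with $U=\{1,\dots,N\}$. Let $\Omega$ consist of the occurrences of a connected induced motif of order $h$, and let the parameter be
\[
\theta=\sum_{\kappa\in\Omega}y_\kappa .
\]
Section \ref{sec:theory} gives the new rule, and a structural constraint on all rules. Section \ref{sec:random} gives the optimal size and compares it with the existing strategies. Some final remarks follow in Section \ref{sec:final}. The proofs are in Appendix \ref{proofs}.

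\section{Theory}\label{sec:theory}

Denote by $B(x,r)$ the nodes within distance $r$ of a node or node set $x$. To \emph{read} a node is to observe all its edges. Starting from an initial sample $s_0$, $T$SBS reads the nodes $B(s_0,T-1)$. The resulting sample graph for $s_0=\{i\}$ is called the \emph{view} from $i$.

An occurrence $\kappa$ with nodes $M$ is observed if all of $M$ is in the sample graph and at most one node of $M$ is unread. Its ancestors $\beta_\kappa$ therefore satisfy
\[
B(M,T-h)\subseteq\beta_\kappa\subseteq B(M,T).
\]
Throughout, let $T\ge 2h+1$, $a=\lfloor T/2\rfloor$ and $R=T-a$. Given fixed non-empty sets $\beta^*_\kappa\subseteq\beta_\kappa$, and positive initial inclusion probabilities, an unbiased estimator is
\begin{equation}\label{eq:HT}
\hat\theta=\sum_{\kappa\in\Omega}\mathbb I(\beta^*_\kappa\cap s_0\ne\emptyset)\frac{y_\kappa}{\pi_{(\kappa)}},
\qquad \pi_{(\kappa)}=\Pr(\beta^*_\kappa\cap s_0\neq\emptyset).
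\end{equation}

\subsection{Restricted rules}

A \emph{rule} assigns a non-empty set $\beta^*_\kappa(G)\subseteq\beta_\kappa(G)$ to every graph $G$ on $U$ and occurrence $\kappa$. It may depend on $N$, $T$, the node labels and independent random numbers. It is \emph{restricted} if
\[
\beta^*_\kappa(G')=\beta^*_\kappa(G)\quad\text{whenever $G$ and $G'$ give the same view from some } i\in\beta^*_\kappa(G).
\]
This is the requirement of Strategy-II. It makes \eqref{eq:HT} computable, since the sample graph contains the view from every node in $s_0$. In the language of Aumann (1976), the set is common knowledge among its members. The sets in Lemmas 3 and 4 of OZ lie between $B(M,\lfloor (T-h)/2\rfloor)$ and $B(M,R)$, and we call them \emph{half-radius sets}.

The requirement cannot be dropped if the same sets are to serve for all designs.

\begin{lemma}\label{lem:nec}
Let each ancestor $i$ determine a node set $\Gamma_i$ from its view, regardless of the design, and give $\kappa$ the weight $\mathbb I(i\in\Gamma_i)/\Pr(\Gamma_i\cap s_0\neq\emptyset)$ when $s_0=\{i\}$. Suppose the expected weight is one for every graph and every design that draws a single node with positive probabilities. Then $\beta^*_\kappa=\{i\in\beta_\kappa:i\in\Gamma_i\}$ is a restricted rule, and $\Gamma_i=\beta^*_\kappa$ for all its members.
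\end{lemma}

Note that any two members $i,j$ of a restricted set are within distance $T$. Otherwise $j\notin M$, and deleting the edges at $j$ would leave the view from $i$ unchanged, although $j$ would cease to be an ancestor.

\subsection{The doubling rule}

Starting from $R-1$, halve repeatedly, rounding upwards, until the value is below $2h$. List the values in increasing order as $L_0,\dots,L_K$, so that
\[
h\le L_0<2h,\qquad L_K=R-1,\qquad b_k:=L_k-L_{k-1}=\lfloor L_k/2\rfloor\le L_{k-1}.
\]
If no edge leaves $M$, let $\beta^*_\kappa=M$. Otherwise the \emph{doubling rule} proceeds as follows, with all ties broken lexicographically by the labels.
\begin{enumerate}
\item Start a walk along the first edge leaving $M$. Call its outer end $c_0$.
\item For $k=1,\dots,K$, continue the walk by $b_k$ edges, never reversing the preceding edge, so as to end at a node $c_k$ of the largest possible degree. If there is no such continuation, leave the walk as it is and let $c_k=c_{k-1}$.
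\item Let $\beta^*_\kappa=B(c_K,a)$.
\end{enumerate}

\begin{lemma}\label{lem:valid}
The doubling rule is a restricted rule. Hence, in every graph, it yields an unbiased estimator \eqref{eq:HT} without additional waves.
\end{lemma}

Take a node motif and $T=9$ for an illustration. The rule steps to a neighbour, then to the best node one step further, and then to the best node two steps further. The resulting set can contain nodes eight steps from the motif, whereas the half-radius set stops at four.

Moving towards high degrees is a familiar way to search a power-law network (Adamic et al., 2001). The point here is the schedule, by which everything read up to stage $k$ stays inside $B(c_k,L_k)$.

\subsection{What any rule must decide early}\label{sec:open}

Suppose that contracting $M$ to a root turns the graph into a tree $\tau$. Keep the edges leaving $M$ fixed, and name every other node by its position, i.e.\ by the sequence of birth orders leading to it. Let $S(\tau)$ be the non-root nodes chosen by a restricted rule. Since contraction does not increase distances, $S$ has the following properties, with distances measured in the tree.
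\begin{itemize}
\item[(P1)] If $i\in S(\tau)$, and $\tau'$ contains $i$ and gives the same number of children as $\tau$ to each node within distance $T-1$ of $i$, then $i\in S(\tau')$.
\item[(P2)] The nodes of $S(\tau)$ are within distance $T$ of the root and of each other.
\end{itemize}
For $1\le t\le R$, call a non-root node $v$ \emph{$t$-open} if $S$ can be made to contain a node exactly $T-t$ generations below $v$, by changing only the numbers of children of nodes at least $t$ generations below $v$. Making no change is allowed. Let $V_t$ consist of the root and the $t$-open nodes, and $V_0$ of the root alone.

\begin{lemma}\label{lem:open}
For any map $S$ satisfying (P1) and (P2):
\begin{itemize}
\item[(a)] whether a node $v$ is $t$-open depends only on the numbers of children of the nodes within distance $t-1$ of $v$;
\item[(b)] $V_t$ lies on a single path descending from the root, in generations at most $t$;
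\item[(c)] if $1\le t<t'\le R$, a non-root node $t'-t$ generations above a $t'$-open node is $t$-open;
\item[(d)] a non-root node $a$ generations above a node of $S(\tau)$ is $R$-open.
\end{itemize}
\end{lemma}

Thus, every rule commits itself to one branch while most of that branch is still unseen. The proof joins graphs with indistinguishable views, as is usual for lower bounds in distributed computing (e.g.\ Linial, 1992).

\section{Restricted sets in random graphs}\label{sec:random}

For each $N$, let $(G,\kappa)$ be a random graph with a marked occurrence, whose distribution is invariant under relabelling of $U$. Assume that, as $N\to\infty$, each neighbourhood of $M$ of fixed radius converges in distribution to that in the following graph. A finite random number $\xi_0\ge1$ of edges leave the motif, and each leads to an independent Galton--Watson tree with offspring variable $\xi$, the \emph{forward degree}. Unless stated otherwise, assume for some positive $c,C,\gamma$ that
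\begin{equation}\label{eq:tail}
\xi\ge2\qquad\text{and}\qquad cx^{-\gamma}\le\Pr(\xi>x)\le Cx^{-\gamma}\quad(x\ge1).
\end{equation}
Examples are a random node or edge of a randomly labelled configuration model, where the degrees are at least three and degree $k$ has probability of order $k^{-\gamma-2}$ (van der Hofstad, 2024, Ch.\ 4). Any connected motif planted on random nodes of that graph is another. The model serves only to assess efficiency.

For a statistic $Y$, write $Y\lesssim g(T)$ if for each $\eta>0$ there is a $C$ such that
\[
\limsup_{N\to\infty}\Pr\{Y>Cg(T)\}\le\eta\quad\text{for all }T.
\]
Define $\gtrsim$ similarly, and let $\asymp$ mean both.

\subsection{The optimal size}

Let $\gamma>1$ and $\mu=E(\xi)$. Then $|\beta_\kappa|\asymp\mu^T$, and the half-radius sets have size $\asymp\mu^{T/2}$.

\begin{theorem}\label{thm:main}
Let $\gamma>1$ and $\rho=\gamma/(2\gamma-1)$.
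\begin{itemize}
\item[(i)] Every restricted rule has $|\beta^*_\kappa|\lesssim\mu^{\rho T}$, with constants independent of the rule.
\item[(ii)] The doubling rule has $\limsup_{N}E(1/|\beta^*_\kappa|)\le C\mu^{-\rho T}$ for all $T$. In particular, it has $|\beta^*_\kappa|\asymp\mu^{\rho T}$.
\end{itemize}
\end{theorem}

To see where $\rho$ comes from, note that a search $b$ steps ahead from a node of degree $D$ compares about $D\mu^b$ nodes, and finds a degree of about $(D\mu^b)^{1/\gamma}$. Taken backwards, the searches have lengths about $T/4,T/8,\dots$, and
\[
\frac12+\frac1{4\gamma}+\frac1{8\gamma^2}+\cdots=\frac{\gamma}{2\gamma-1}.
\]

The size governs the term $y_\kappa^2(1/\pi_{(\kappa)}-1)$ of $V(\hat\theta)$. These terms make up the whole variance under Bernoulli sampling if the sets are disjoint, as for widely scattered motifs. They make up the whole anticipated variance if the $y_\kappa$ are uncorrelated with mean zero. Under Bernoulli or simple random sampling with fraction $f$, a set of size $m$ has $1-\pi_{(\kappa)}\le(1-f)^m\le1/(1+fm)$ and $\pi_{(\kappa)}\le fm$. Hence
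\[
1/m-f\le f(1/\pi_{(\kappa)}-1)\le1/m,
\]
and Theorem \ref{thm:main} has the following consequence.

\begin{corollary}
Let $\gamma>1$, and let $f\to0$ as $N\to\infty$. The limit points of $fE(1/\pi_{(\kappa)}-1)$ are at least $c\mu^{-\rho T}$ for every restricted rule, and at most $C\mu^{-\rho T}$ for the doubling rule. For the half-radius sets they are at least $c\mu^{-T/2}$.
\end{corollary}

\subsection{Comparison with other choices}

The first comparison shows that the limit in Theorem \ref{thm:main} is not merely due to the members having to observe one another. The second concerns Strategy-III. Denote by $\beta_{\kappa|i}$ the ancestors that can be verified in the view from $i$.

\begin{lemma}\label{lem:compare}
Let $\gamma>1$.
\begin{itemize}
\item[(a)] There is a set of ancestors, all within distance $T$ of each other, of size $\gtrsim\mu^{T(\gamma+1)/(2\gamma)}$.
\item[(b)] For $i$ drawn uniformly from $\beta_\kappa$, we have $|\beta_{\kappa|i}|\lesssim\mu^{T/2}$. Moreover, $\sum_{i\in\beta_\kappa}1/|\beta_{\kappa|i}|\gtrsim\mu^{T/2}$.
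\end{itemize}
\end{lemma}

\begin{table}[ht]
\centering
\caption{Size of ancestor sets, as a power of $|\beta_\kappa|$.}\label{tab}
\begin{tabular}{lcccc}\toprule
Set & General $\gamma>1$ & $\gamma=3/2$ & $\gamma=2$ & $\gamma=3$\\ \midrule
Strategy-I (additional waves) & $1$ & $1$ & $1$ & $1$\\
Mutually observable, at least & $(\gamma+1)/(2\gamma)$ & $5/6$ & $3/4$ & $2/3$\\
Strategy-II, best possible & $\gamma/(2\gamma-1)$ & $3/4$ & $2/3$ & $3/5$\\
Strategy-II, half-radius & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
Strategy-III, $|s_0|=1$, at most & $1/2$ & $1/2$ & $1/2$ & $1/2$\\ \bottomrule
\end{tabular}
\end{table}

Table \ref{tab} collects the results. OZ find numerically that Strategy-III can be much more efficient than Strategy-II. Here, for large $T$, a well chosen restricted set is far larger than the set that a typical ancestor can verify.

Notice also that Strategy-III is unbiased when its sets are held fixed over new samples. If the set is instead taken from the sample used for estimation, and that sample is one uniformly drawn node, then the sum in Lemma \ref{lem:compare}(b) is the expected weight of $\kappa$. Unbiasedness would require it to be one.

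\subsection{Lighter and heavier tails}

\begin{theorem}\label{thm:other}
\begin{itemize}
\item[(i)] Instead of \eqref{eq:tail}, suppose that $\mu>1$ and all the moments of $\xi$ are finite. Then every restricted rule has $|\beta^*_\kappa|\lesssim\mu^{(1/2+\epsilon)T}$ for each $\epsilon>0$.
\item[(ii)] Suppose \eqref{eq:tail} holds with $0<\gamma<1$. Then $\log|\beta_\kappa|\asymp\gamma^{-T}$, and the doubling rule has $\log|\beta^*_\kappa|\asymp\gamma^{-T}$. The half-radius sets have $\log|\beta^*_\kappa|\lesssim\gamma^{-T/2}$.
\end{itemize}
\end{theorem}

Thus, the sets of OZ have the best exponent for light tails, such as the Poisson. When the forward degree has infinite mean, they retain only $|\beta_\kappa|^{o(1)}$ ancestors, whereas the doubling rule retains a positive power of $|\beta_\kappa|$.

\section{Final remarks}\label{sec:final}

Doing without additional waves need not reduce the usable ancestors to their square root. The attainable power rises from $1/2$ towards one as $\gamma$ decreases to one, and the same rule attains it throughout.

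The size results take $N\to\infty$ before $T$ grows, and we have not optimised the constants. They do not imply that the doubling rule is preferable in every graph or for small $T$. Neither do they cover the covariances between overlapping sets, which matter when an abundant motif is counted. Finally, the upper bound concerns the estimator \eqref{eq:HT}. Unequal incidence weights and joint ancestors fall outside it.

\appendix
\section{Appendix: Proofs}\label{proofs}

\noindent Lemma \ref{lem:nec}.
\begin{proof}
Let $p$ be the drawing probabilities. The assumption is that $\sum_{i\in\beta^*_\kappa}p_i/p(\Gamma_i)=1$, so $\beta_\kappa^*$ is non-empty. Suppose $i,j\in\beta^*_\kappa$ and $i\notin\Gamma_j$. Take $p$ proportional to $1$ at $i$, to $\epsilon$ at $j$ and to $\epsilon^2$ elsewhere. The terms of $i$ and $j$ both tend to one as $\epsilon\to0$, which is impossible. Hence $\beta^*_\kappa\subseteq\Gamma_j$ for every member $j$, and the sum equals one only if all these inclusions are equalities. The rule is restricted because $\Gamma_j$ depends only on the view from $j$.
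\end{proof}

\noindent Lemma \ref{lem:valid}.
\begin{proof}
If no edge leaves $M$, every member reads all of $M$ and finds this out. Otherwise, step 1 reads $M\subseteq B(c_0,L_0)$. Stage $k$ reads only nodes in
\[
B(c_{k-1},b_k)\subseteq B(c_{k-1},L_{k-1})\subseteq B(c_k,L_k).
\]
Step 3 reads $B(c_K,a-1)$. So the construction reads only nodes in $B(c_K,R-1)$, which is contained in $B(i,T-1)$ for every $i\in B(c_K,a)$. Each such $i$ is therefore an ancestor, and the construction runs identically in any graph with the same view from $i$.
\end{proof}

\noindent Lemma \ref{lem:open}.
\begin{proof}
(a) Let a permitted change make $i$ a member, where $i$ is $T-t$ generations below $v$. Any node outside the subtree of $v$ that is within distance $T-1$ of $i$ is within distance $t-1$ of $v$. In another tree with the same numbers of children within distance $t-1$ of $v$, replace the subtree of $v$ by the changed one. This is a permitted change, and it makes $i$ a member by (P1).

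(b) The bound on the generation follows from (P2). Suppose $v,v'$ are $t$-open and neither is below the other. Let their changes produce the members $i,i'$, respectively, and make both changes together. The nodes changed below $v'$ are at distance at least $T+2$ from $i$, and vice versa. By (P1), both $i$ and $i'$ are members. Their distance is at least $2(T-t)+2\ge2a+2>T$, contrary to (P2).

For (c), use the same change for both nodes. For (d), make no change.
\end{proof}

\noindent\emph{Two auxiliary lemmas.} Let $\gamma>1$. In the limiting tree, let $Z_n(v)$ be the number of nodes $n$ generations below $v$, and let
\[
X(v)=\sup_{n\ge0}Z_n(v)/\mu^n\ge1 .
\]
We omit $v$ for a generic non-root node. In proving bounds in probability, we condition on the edges leaving $M$ and let the constants depend on $\xi_0$. This is harmless, since $\xi_0$ is finite and its distribution does not involve $T$.

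\begin{lemma}\label{lem:gw}
(a) $\Pr(X>x)\le Cx^{-\gamma}$. (b) $E(1/Z_n\mid Z_1)\le C\mu^{-n}/Z_1$ for $n\ge1$. (c) The maximum $D$ of $n$ independent copies of $\xi$ has $E(1/D)\le Cn^{-1/\gamma}$.
\end{lemma}

\begin{proof}
(a) Let $\bar F(x)=\Pr(\xi>x)$. Theorem 1 of Denisov et al.\ (2013) gives $\Pr(Z_n/\mu^n>x)\le C\bar F(x)$ for all $n,x$, provided $\bar F(x/2)/\bar F(x)$ is bounded and $\bar F(xy)\le C\bar F(x)y^{-1-\delta}$ for some $\delta>0$ and all $x,y>1$. Both conditions follow from \eqref{eq:tail}. By Doob's inequality, for $x\ge1$,
\[
\Pr(X>2x)\le x^{-1}\sup_nE(Z_n/\mu^n-x)^+\le Cx^{-\gamma}.
\]

(b) The mean $\bar\xi$ of $m$ copies satisfies $1/\bar\xi\le\mu^{-1}(1+|\bar\xi-\mu|)$. Independent centred variables satisfy $E|\sum Y_j|^q\le2\sum E|Y_j|^q$ for $1\le q\le2$ (von Bahr and Esseen, 1965). Taking $1<q<\min(2,\gamma)$ gives $E|\bar\xi-\mu|\le Cm^{-\delta}$ with $\delta=1-1/q$. Since $Z_n\ge2^n$,
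\[
E(1/Z_{n+1})\le\mu^{-1}(1+C2^{-\delta n})E(1/Z_n),
\]
so that $E(1/Z_n)\le C\mu^{-n}$. Given $Z_1=d$, $Z_n$ is a sum of $d$ copies of $Z_{n-1}$, and $1/Z_n$ is at most $d^{-2}$ times the sum of their reciprocals.

(c) By \eqref{eq:tail}, for any $\gamma>0$,
\begin{equation}\label{eq:max}
\Pr(D\le x)\le\exp(-cnx^{-\gamma})\qquad(x>0).
\end{equation}
Hence $E(1/D)\le\int_0^\infty\exp(-cnu^\gamma)\,du=Cn^{-1/\gamma}$.
\end{proof}

Part (b), $E(Z_n)=\mu^n$ and Markov's inequality give the stated orders of $|\beta_\kappa|$ and of the half-radius sets.

Next, take a path $x_0,\dots,x_m$ descending from the root. For $j<m$, let $O_j$ be the value of $X(x_j)$ after deleting $x_{j+1}$ and its subtree. Let $O_m=X(x_m)$. Then
\begin{equation}\label{eq:off}
\max_{l\ge j}\mu^{j-l}O_l\le X(x_j)\le\sum_{l\ge j}\mu^{j-l}O_l .
\end{equation}
We use the size-biasing identity (Lyons et al., 1995). For $m\ge1$, the expected sum of a non-negative function over all such paths is $\xi_0\mu^{m-1}$ times its expectation $\hat E$ in a tree with one marked path. In that tree, $x_1,\dots,x_{m-1}$ have independent numbers of children with probabilities $k\Pr(\xi=k)/\mu$, and the subtrees off the path and at $x_m$ are ordinary independent trees.

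Under $\hat E$ the $O_j$ are independent. For $j<m$, $O_j$ is at most one plus the sum of $X$ over the children of $x_j$ off the path. Fix $0<\nu<\min(1,\gamma-1)$. Since $E(X)$ and $E(\xi^{1+\nu})$ are finite, Jensen's inequality gives
\begin{equation}\label{eq:nu}
\hat E(O_j^\nu)\le C\qquad(0\le j\le m).
\end{equation}

\begin{lemma}\label{lem:path}
For each $\eta>0$ there is a $C_0\ge1$ such that the following holds with probability at least $1-\eta$. For all $t$, and every non-empty set $V$ on a descending path in generations at most $t$,
\[
\sum_{v\in V}X(v)\le C_0\Big\{\max_{v\in V}X(v)+\mu^{t/(2\gamma)}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\epsilon=1/(4\gamma)$, and fix an integer $k\ge2/(\nu\epsilon)$. On a path of length $m$, call $l$ \emph{large} if $O_l>\lambda\mu^{\epsilon m}$. By \eqref{eq:nu}, the probability that some path has $k$ large indices is at most
\[
\sum_{m\ge1}\xi_0\mu^{m-1}(m+1)^k\big(C\lambda^{-\nu}\mu^{-\nu\epsilon m}\big)^k,
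\]
which is below $\eta$ for large $\lambda$. Outside this event, take the path ending at the deepest node of $V$. By \eqref{eq:off},
\[
\sum_{v\in V}X(v)\le\sum_{l=0}^m\ \sum_{j\le l,\,x_j\in V}\mu^{j-l}O_l .
\]
Each inner sum is at most $\mu/(\mu-1)$ times its largest term. That term is at most $O_l$, and also at most $\max_VX$ by \eqref{eq:off}. Use the latter bound for the fewer than $k$ large indices, and the former for the others. The result follows since $(m+1)\mu^{\epsilon m}\le C\mu^{2\epsilon t}$.
\end{proof}

\noindent Theorem \ref{thm:main}(i).
\begin{proof}
\emph{Reduction to the tree.} Fix $T$ and the random numbers of the rule. Deleting all the edges not within $B(M,2T)$ changes no member's view, so it leaves $\beta^*_\kappa$ unchanged.

Prune the limiting tree $\tau$ to the positions in generations at most $2T$ whose birth orders are all at most $Q$. Label $M$ and these finitely many possible positions by an independent uniform injection into $U$, and leave all unused labels as isolated nodes. This graph and the truncated $G$, both with $\kappa$ marked, have distributions invariant under relabelling. Their total variation distance therefore equals that of their isomorphism types, which vanishes as $N\to\infty$ and then $Q\to\infty$.

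For fixed $N$, $Q$ and injection, let $S(\tau)$ be the non-root positions that the rule selects in the pruned graph. It satisfies (P1) and (P2). It thus suffices to bound $|S(\tau)|$ uniformly over such maps.

\emph{Candidates.} Let $t_k=\lfloor R/2^k\rfloor$, and let $J$ be the first index with $t_J=0$. For $k<J$, let $d_k=t_k-t_{k+1}$, so that
\[
t_{k+1}\le t_k/2\le d_k\le R/2^{k+1}+1 .
\]
Let $Y_k=\sum_{v\in V_{t_k}}X(v)$ and $C_1=\mu/(\mu-1)$. Call a non-root node a \emph{$k$-candidate} if its generation is at most $d_k$, or if it lies $d_k$ generations below a non-root node of $V_{t_{k+1}}$. By Lemma \ref{lem:open}(b) and (c), every $t_k$-open node is a $k$-candidate. By the definition of $X$, there are at most $C_1\mu^{d_k}Y_{k+1}$ of these candidates.

Since $t_{k+1}\le d_k$, Lemma \ref{lem:open}(a) shows that the $k$-candidates in generation $g$ are determined by the tree down to generation $g$. Given this part of the tree, their $X$-values are distributed as $X$. List the candidates by generation, and by position within a generation. Summing conditional probabilities gives, for fixed $n$ and $u$,
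\begin{equation}\label{eq:first}
\Pr(\text{some $k$-candidate of rank at most $n$ has }X>u)\le Cnu^{-\gamma}.
\end{equation}

\emph{Recursion.} Fix $\eta>0$. Choose $\sigma_J\ge1$, independently of $T$, such that the root has $X>\sigma_J$ with probability at most $\eta$. For $k=J-1,\dots,0$, define the constants
\[
n_k=C_1\mu^{d_k}\sigma_{k+1},\qquad u_k=C_2(2^kn_k)^{1/\gamma},\qquad\sigma_k=2C_0u_k .
\]
Here $C_2\ge\sigma_J$ is so large that the bound \eqref{eq:first} at $(n_k,u_k)$ is at most $\eta2^{-k}$. Exclude all these events, that for the root, and the exceptional event of Lemma \ref{lem:path}. Their total probability is at most $4\eta$.

Then $Y_J\le\sigma_J$. If $Y_{k+1}\le\sigma_{k+1}$, there are at most $n_k$ $k$-candidates, so $X\le u_k$ throughout $V_{t_k}$. Moreover $\mu^{t_k/(2\gamma)}\le u_k$. Lemmas \ref{lem:open}(b) and \ref{lem:path} now give $Y_k\le\sigma_k$. By induction, $Y_0\le\sigma_0$.

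Since $\log\sigma_k=\gamma^{-1}(d_k\log\mu+\log\sigma_{k+1})+O(k+1)$ and $\gamma>1$,
\[
\log\sigma_0=\sum_{k<J}\frac{d_k\log\mu}{\gamma^{k+1}}+O(1)\le\frac{R\log\mu}{2\gamma-1}+O(1).
\]
Finally, by Lemma \ref{lem:open}(d), each node of $S(\tau)$ has generation at most $a$, or lies $a$ generations below an $R$-open node. Therefore
\[
|S(\tau)|\le C_1\mu^aY_0\le C\mu^{a+R/(2\gamma-1)}\le C'\mu^{\rho T}.
\]
At most $h$ further members belong to $M$.
\end{proof}

\noindent Theorem \ref{thm:main}(ii).
\begin{proof}
The variable $1/|\beta^*_\kappa|$ is bounded, and depends only on $B(M,2T)$ and the order of its labels. We may therefore work in the limiting tree with an independent random order, on which we condition. The walk always descends. Let $D_k$ be the number of children of $c_k$. The choice of $c_k$ reads no node in a later generation, so the subtrees at its children remain ordinary independent trees.

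Given $Z_{b_k}(c_{k-1})$, the variable $D_k$ is the maximum of that many copies of $\xi$. For $0<q\le1$, Lemma \ref{lem:gw}(c), Lemma \ref{lem:gw}(b) and Jensen's inequality give
\[
E(D_k^{-q})\le C^qE\{Z_{b_k}(c_{k-1})^{-q/\gamma}\}\le (C')^q\mu^{-qb_k/\gamma}E(D_{k-1}^{-q/\gamma}).
\]
Apply this for $k=K,K-1,\dots,1$ with $q=1,\gamma^{-1},\gamma^{-2},\dots$. The product of the constants is bounded, so
\[
E(1/D_K)\le C\mu^{-w},\qquad w=\sum_{j=1}^Kb_{K+1-j}\gamma^{-j}.
\]
Since $b_{K+1-j}\ge L_K2^{-j}-1/2$ and $L_K2^{-K}<2h$, we have $w\ge L_K/(2\gamma-1)-O(1)$. Using Lemma \ref{lem:gw}(b) once more,
\[
E(1/|\beta^*_\kappa|)\le E\{1/Z_a(c_K)\}\le C\mu^{-a-w}\le C'\mu^{-\rho T}.
\]
Markov's inequality and part (i) give the last assertion.
\end{proof}

\noindent Lemma \ref{lem:compare}.
\begin{proof}
We work in the limiting graph.

(a) Take the node with most children in generation $R-h$, and the nodes $a$ generations below it. They lie in $B(M,T-h)$ and are within distance $2a$ of each other. By Lemma \ref{lem:gw}(b) and (c), the reciprocal of their number has expectation at most $C\mu^{-a-R/\gamma}$. Apply Markov's inequality.

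(b) We have $\beta_{\kappa|i}\subseteq B(M,T)\cap B(i,T)$. For $i$ in generation $m$, group these nodes by where they leave the path to $i$. This gives
\[
|\beta_{\kappa|i}|\le C\sum_{j=0}^mO_j\,\mu^{\min(T-j,\,T-m+j)}.
\]
The exponent is at most $T-m/2$, and falls linearly on both sides of $j=m/2$. By subadditivity of $x^\nu$, size-biasing and \eqref{eq:nu},
\[
E\sum_{i\in\beta_\kappa}|\beta_{\kappa|i}|^\nu\le C\sum_{m=0}^T\mu^{m+\nu(T-m/2)}\le C'\mu^{T+\nu T/2}.
\]
The expected number of ancestors with $|\beta_{\kappa|i}|>\lambda\mu^{T/2}$ is thus at most $C'\lambda^{-\nu}\mu^T$. Since $|\beta_\kappa|\gtrsim\mu^T$, their proportion tends to zero in probability as $\lambda\to\infty$, uniformly in $T$. Both assertions follow.
\end{proof}

\noindent Theorem \ref{thm:other}.
\begin{proof}
(i) The proof of Theorem \ref{thm:main}(i) uses only $\mu>1$, Lemma \ref{lem:gw}(a) and $E(\xi^{1+\nu})<\infty$. If $E(\xi^q)<\infty$ with $q>1$, the martingale $Z_n/\mu^n$ is bounded in $L^q$ (Bingham and Doney, 1974). By Doob's inequality, Lemma \ref{lem:gw}(a) then holds for every $\gamma>1$. Take $\gamma$ large.

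(ii) The doubly exponential growth of such trees is classical (Davies, 1978); we derive the bounds needed. By truncation at $x$, a sum of $n$ copies of $\xi$ exceeds $x\ge1$ with probability at most $Cnx^{-\gamma}$. So, with probability at least $1-2\eta$, we have $Z_{k+1}\le(C2^kZ_k/\eta)^{1/\gamma}$ for all $k$. Then $\gamma^k\log Z_k$ is bounded. This gives all the upper bounds.

For the lower bound, let $\Delta_0$ be a copy of $\xi$, and let $\Delta_{n+1}$ be the maximum of $\Delta_n$ new copies. These are the numbers of children met by always moving to the child with most children. By \eqref{eq:max},
\[
\Pr\{\Delta_{n+1}\le(\Delta_n/\lambda)^{1/\gamma}\mid\Delta_n\}\le e^{-c\lambda}.
\]
The chain reaches any level $H$ at an almost surely finite time $n_0$. At step $n_0+j$, apply the last inequality with $\lambda_j=(j+1)\lambda$. For large $\lambda$, with probability at least $1-\eta$ none of these events occurs. For large $H$ we then have
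\[
\gamma^j\log\Delta_{n_0+j}\ge\log H-\sum_{l\ge0}\gamma^l\log\lambda_l\ge1\qquad(j\ge0).
\]
As $\Delta_n\ge2$ and $\eta$ is arbitrary, $\inf_n\gamma^n\log\Delta_n>0$ almost surely.

This greedy walk is among the continuations compared at each stage of the doubling rule, and the transitions of $\Delta$ are stochastically increasing. By induction, $D_k$ stochastically dominates $\Delta_{L_k-L_0}$. After $a-1$ further greedy steps from $c_K$, the children of the node reached still belong to $\beta^*_\kappa$. Hence $|\beta^*_\kappa|$ stochastically dominates $\Delta_{T-2-L_0}$, where $L_0<2h$. This proves $\log|\beta^*_\kappa|\gtrsim\gamma^{-T}$, and the same follows for $\beta_\kappa$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ad} Adamic, L.A., Lukose, R.M., Puniyani, A.R. and Huberman, B.A. (2001). Search in power-law networks. \emph{Physical Review E} 64, 046135.
\bibitem{Au} Aumann, R.J. (1976). Agreeing to disagree. \emph{Annals of Statistics} 4, 1236--1239.
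\bibitem{BD} Bingham, N.H. and Doney, R.A. (1974). Asymptotic properties of supercritical branching processes I: The Galton--Watson process. \emph{Advances in Applied Probability} 6, 711--731.
\bibitem{BS} Birnbaum, Z.W. and Sirken, M.G. (1965). Design of sample surveys to estimate the prevalence of rare diseases: three unbiased estimates. \emph{Vital and Health Statistics}, Ser.\ 2, No.\ 11.
\bibitem{Da} Davies, P.L. (1978). The simple branching process: a note on convergence when the mean is infinite. \emph{Journal of Applied Probability} 15, 466--480.
\bibitem{DKW} Denisov, D., Korshunov, D. and Wachtel, V. (2013). Tail asymptotics for the supercritical Galton--Watson process in the heavy-tailed case. \emph{Proceedings of the Steklov Institute of Mathematics} 282; arXiv:1303.2306.
\bibitem{GZ} Garc\'ia-Segador, P. and Zhang, L.-C. (2024). On admissibility in bipartite incidence graph sampling. arXiv:2409.07970.
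\bibitem{Li} Linial, N. (1992). Locality in distributed graph algorithms. \emph{SIAM Journal on Computing} 21, 193--201.
\bibitem{LPP} Lyons, R., Pemantle, R. and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Annals of Probability} 23, 1125--1138.
\bibitem{OZ} Oguz-Alper, M. and Zhang, L.-C. (2020). Snowball sampling from graphs. arXiv:2003.09467.
\bibitem{PZ} Patone, M. and Zhang, L.-C. (2020). Incidence weighting estimation under bipartite incidence graph sampling. arXiv:2004.04257.
\bibitem{SBK} Sapargali, N., Buttazzo, S. and Kauermann, G. (2026). Estimating global network density from snowball samples. arXiv:2608.14129.
\bibitem{Th} Thompson, S.K. (1990). Adaptive cluster sampling. \emph{Journal of the American Statistical Association} 85, 1050--1059.
\bibitem{Ho} van der Hofstad, R. (2024). \emph{Random Graphs and Complex Networks}, Vol.\ 2. Cambridge University Press.
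\bibitem{BE} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.
\bibitem{ZP} Zhang, L.-C. and Patone, M. (2017). Graph sampling. \emph{Metron} 75, 277--299.
\end{thebibliography}

\end{document}
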